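\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{On Strong Projection Inequalities with Box-Sliced Extremizers: Sharp Stability Rates and Arithmetic Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
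Jakhar, Kurri, Chillara, and Prabhakaran (2026) characterized the finite sets that attain equality in the strong Loomis--Whitney inequality of Balister and Bollob\'as. We determine how far this characterization extends to near equality. We treat every projection inequality for finite sets that comes from the strong Madiman--Tetali inequality for a fractional partition and whose extremal sets have boxes as their slices over the first coordinate. For each such inequality, the largest relative distance from a set of deficit at most $\varepsilon$ to the extremal sets has one of exactly four orders: $\varepsilon$, $\sqrt{\varepsilon}$, $1/\log(1/\varepsilon)$, or $1$. A finite criterion decides which. The strong Loomis--Whitney inequality has order $\sqrt{\varepsilon}$, and we find its leading constant in every dimension $d\geq3$. The logarithmic order occurs in dimension four, and in dimension five there is an inequality for which stability fails altogether.
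\end{abstract}

\section{Introduction}
Entropy inequalities yield bounds on the size of a finite set in terms of its projections. Han's inequality~\cite{Han78} gives the Loomis--Whitney inequality~\cite{LW49}, and Shearer's lemma~\cite{CGFS86} gives the uniform cover inequality~\cite{BT95}. These bounds are very stable. Ellis, Friedgut, Kindler, and Yehudayoff~\cite[Theorem~4]{EFKY16} showed that, if the cover separates every ordered pair of coordinates, a set within a factor $1-\varepsilon$ of the bound differs from a box in an $O(\varepsilon)$ fraction of its points.

Madiman and Tetali~\cite{MT10} strengthened Shearer's lemma by conditioning each term on earlier coordinates. For sets, this replaces a projection by the largest projection of a slice. The basic example is the strong Loomis--Whitney inequality of Balister and Bollob\'as~\cite[Theorem~2.2]{BB12}. Jakhar \emph{et al.}~\cite{JKCP26} recently proved that it is tight exactly when the slices over the first coordinate are boxes with the same side cardinalities. They also proved an entropic stability bound for the strong form of Han's inequality, following their work on the weak form~\cite{JKCP25}. That bound controls a conditional mutual information. It does not say whether a nearly extremal set is close to an extremal one, and we know of no earlier answer to this question for the strong inequalities.

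We answer it for every set family whose extremal sets have box slices, as they do in~\cite{JKCP26}. We call these families \emph{separating} (Definition~\ref{def:sep}). Our results are the following.
\begin{itemize}[leftmargin=*]
\item For each separating family we describe the extremal finite sets (Theorem~\ref{thm:eq}) and determine the modulus of stability up to constants depending on the family and its weights (Theorem~\ref{thm:main}). Its order is $\varepsilon$, $\sqrt\varepsilon$, $1/\log(1/\varepsilon)$, or $1$. The main tool is a rounding theorem for integer solutions of monomial equations (Theorem~\ref{thm:round}).
\item For the strong Loomis--Whitney inequality in dimension $d\geq3$, the modulus is $\sqrt{8\lfloor(d-1)^2/4\rfloor\varepsilon}+O_d(\varepsilon)$ (Theorem~\ref{thm:LW}). For the family of all $k$-element sets with $2\leq k\leq d-2$, it is linear (Corollary~\ref{cor:Han}), although the extremal sets are the same.
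\item We give two small families for which no power of $\varepsilon$ bounds the modulus. For the edges of a four-cycle, divisibility by primes forces the order $1/\log(1/\varepsilon)$ (Example~\ref{ex:log}). For six subsets of five coordinates, the irrationality of $\sqrt2$ keeps the modulus at least $1/16$ for every $\varepsilon>0$ (Example~\ref{ex:unstable}). The weak inequalities of both families are linearly stable by~\cite{EFKY16}.
\end{itemize}

\section{Preliminaries}
\textit{Notation}: We write $[a:b]=\{a,\ldots,b\}$, $\N=\{1,2,\ldots\}$, and ${<}A=[1:\min A-1]$. Logarithms are natural. Logarithms, products, ceilings, and powers of a scalar act on vectors coordinatewise. For vectors $w,\ell,c$ and an index set $A$, put $w(A)=\sum_{i\in A}w_i$, $\ell^A=\prod_{i\in A}\ell_i$, and $\ell^c=\prod_i\ell_i^{c_i}$. The maximum norm is $\|\cdot\|$, and $\|w\|_W$ is the distance in this norm from $w$ to a subspace $W$. A \emph{box} is a product of finite nonempty subsets of $\R$. The \emph{slices} of $S\subseteq\R^d$ are the nonempty sets $S_t=\{x\in\R^{d-1}:(t,x)\in S\}$.

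Throughout, $d\geq3$, $\F$ is a family of nonempty subsets of $[1:d]$, and $\gamma:\F\to(0,\infty)$ is a fractional partition, that is, $\sum_{A\ni i}\gamma(A)=1$ for each $i$. The letter $C$ denotes positive constants that depend only on $(\F,\gamma)$ and may change from line to line. We write $f\asymp g$ if $g/C\leq f\leq Cg$ for all small $\varepsilon>0$.

The strong Madiman--Tetali inequality~\cite{MT10} says that
\begin{align*}
\Gap:=\sum_{A\in\F}\gamma(A)H(X_A\mid X_{<A})-H(X_{[1:d]})\geq0.
\end{align*}
For a finite nonempty $S\subseteq\R^d$, let
\begin{align*}
N_A(S)=\max_z\,\bigl|\{x_A:x\in S,\ x_{<A}=z\}\bigr|.
\end{align*}
If $1\in A$, this is the size of the projection $\pi_AS$. For $X$ uniform on $S$ we have $H(X_A\mid X_{<A})\leq\log N_A(S)$, which gives the \emph{strong projection inequality}
\begin{align}\label{eq:strong}
|S|\leq\prod_{A\in\F}N_A(S)^{\gamma(A)}.
\end{align}

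\begin{definition}[Deficit and Modulus of Stability]
The deficit of $S$ is
\begin{align*}
\Def(S)=\sum_{A\in\F}\gamma(A)\log N_A(S)-\log|S|,
\end{align*}
and $S$ is extremal if $\Def(S)=0$. Put
\begin{align*}
\delta(S)&=\min\{|S\triangle T|/|S|:T\text{ is extremal}\},\\
\omega(\varepsilon)&=\sup\{\delta(S):\Def(S)\leq\varepsilon\}.
\end{align*}
We call $\omega$ the modulus of stability of \eqref{eq:strong}.
\end{definition}

A single point is extremal, so $\omega\leq1$.

\begin{definition}[Separating Family]\label{def:sep}
The family $\F$ is separating if, whenever $2\leq j<i\leq d$, some $A\in\F$ satisfies $i\in A$, $j\notin A$, and $\min A<j$.
\end{definition}

Our criterion uses two properties of a rational subspace $W\subseteq\R^J$, where $J$ is a finite set. A nonzero vector of $W$ is \emph{elementary} if its support is minimal under inclusion. Every vector of $W$ supported inside the support of an elementary vector $w$ is a multiple of $w$. For $I\subseteq J$ and $x\in\R^J$, let
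\begin{align*}
\Lambda_I&=\{c\in W^\perp\cap\Z^J:\supp c\subseteq I\},\\
Z(x)&=\{i\in J:x_i=0\}.
\end{align*}
The projection $W_I$ of $W$ to $\R^I$ is the orthogonal complement of $\Lambda_I$ in $\R^I$. A subgroup $\Gamma\subseteq\Z^J$ is \emph{primitive} if $\Z^J/\Gamma$ has no torsion, or equivalently if $\Gamma$ is a direct summand. Each $\Lambda_I$ is primitive.

\begin{definition}[Regular and Saturated Subspaces]\label{def:reg}
\hspace{0.5em}
\begin{enumerate}[leftmargin=*]
\item $W$ is regular if every elementary vector of $W$ is a multiple of a vector in $\{0,\pm1\}^J$.
\item $W$ is saturated if $\sum_{s=1}^r\Lambda_{Z(x^{(s)})}$ is primitive whenever $x^{(1)},\ldots,x^{(r)}\in[0,\infty)^J$ lie in one coset of $W$.
\end{enumerate}
\end{definition}

Regularity is Tutte's notion~\cite{Tutte56}. Both properties can be checked in finitely many steps, since there are finitely many collections of zero sets and a linear program decides whether a given collection occurs.

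\section{Equality Conditions and Stability for Separating Families}
Let $\F_1=\{A\in\F:1\in A\}$ and $\F_0=\F\setminus\F_1$. Put $A^*=A$ for $A\in\F_0$ and $A^*=[1:d]\setminus A$ for $A\in\F_1$. Let $J=\bigcup_{A\in\F}A^*\subseteq[2:d]$, and define
\begin{align*}
U&=\{w\in\R^J:w(A)=0\text{ for all }A\in\F_0\},\\
W&=\{w\in\R^J:w(A^*)=0\text{ for all }A\in\F\}\subseteq U.
\end{align*}
The \emph{side vector} of a box $B_2\times\cdots\times B_d$ is $(|B_i|)_{i\in J}$.

\begin{theorem}\label{thm:eq}
If $\F$ is separating, then a finite nonempty set is extremal if and only if its slices are boxes and the logarithms of their side vectors lie in one coset of $W$. If $\F$ is not separating, then some extremal set has a slice that is not a box.
\end{theorem}

For the strong Loomis--Whitney inequality, $W=\{0\}$ and Theorem~\ref{thm:eq} is the characterization in~\cite{JKCP26}. Appendix~\ref{app:eq} contains the proof. The next theorem is our main result.

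\begin{theorem}\label{thm:main}
Let $\F$ be separating.
\begin{enumerate}[leftmargin=*]
\item If $U=\{0\}$, then $\omega(\varepsilon)\asymp\varepsilon$.
\item If $W=\{0\}$ and $U\neq\{0\}$, then $\omega(\varepsilon)\asymp\sqrt\varepsilon$.
\item If $W\neq\{0\}$ is regular and saturated, then
\begin{align*}
\omega(\varepsilon)\asymp\frac1{\log(1/\varepsilon)}.
\end{align*}
\item If $W$ is not regular or not saturated, then $\omega(\varepsilon)\asymp1$. When $W$ is not regular, $\omega(\varepsilon)\geq1/16$ for all $\varepsilon>0$.
\end{enumerate}
\end{theorem}

In particular, the order of $\omega$ does not depend on the weights $\gamma$. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. For every separating family, a set of deficit $\varepsilon$ satisfies the conditions of Theorem~\ref{thm:eq} up to an average error $O(\sqrt\varepsilon)$. The difficulty in Parts 3 and 4 is to correct this error while keeping the side cardinalities integral. The following theorem does so whenever $W$ is regular and saturated.

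\begin{theorem}\label{thm:round}
Let $W\subseteq\R^J$ be a regular and saturated rational subspace. There is a constant $K=K(W)$ with the following property. Let $y\geq2$ be an integer, and let $\mathcal L\subseteq\N^J$ be a finite set such that
\begin{align*}
\|\log\ell-\log\tilde\ell\|_W\leq e^{-Ky}\quad\text{for all }\ell,\tilde\ell\in\mathcal L.
\end{align*}
Then each $\ell\in\mathcal L$ can be assigned an $\ell'\in\N^J$ so that $\|\log\ell'-\log\ell\|\leq K/y$ and all the vectors $\log\ell'$ lie in one coset of $W$.
\end{theorem}

The constant $K$ depends neither on the number of vectors in $\mathcal L$ nor on the size of their entries. We prove Theorem~\ref{thm:round} in Appendix~\ref{app:round}.

\section{Applications to Strong Han- and Loomis--Whitney-Type Inequalities}
Let $\mathcal C_k$ consist of all $k$-element subsets of $[1:d]$, each with weight $1/\binom{d-1}{k-1}$. For $k\in[2:d-1]$, this family is separating and $J=[2:d]$. If $k\leq d-2$, the indicator vectors of the $k$-element subsets of $J$ span $\R^J$, so $U=\{0\}$. If $k=d-1$, then $U$ is the hyperplane $w(J)=0$, while every singleton in $J$ has the form $A^*$, so $W=\{0\}$. Theorems~\ref{thm:eq} and~\ref{thm:main} now give the following.

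\begin{corollary}\label{cor:Han}
The families $\mathcal C_k$, $k\in[2:d-1]$, all have the same extremal sets. Their moduli satisfy $\omega(\varepsilon)\asymp\varepsilon$ for $k\leq d-2$ and $\omega(\varepsilon)\asymp\sqrt\varepsilon$ for $k=d-1$.
\end{corollary}

Jakhar \emph{et al.}~\cite{JKCP26} observed that the equality condition in the strong form of Han's inequality is the same for all these $k$. Corollary~\ref{cor:Han} shows that, for sets, stability singles out $k=d-1$. In that case \eqref{eq:strong} is the strong Loomis--Whitney inequality
\begin{align*}
|S|^{d-1}\leq\max_t|S_t|\cdot\prod_{i=2}^d|\pi_{-i}S|,
\end{align*}
where $\pi_{-i}$ deletes coordinate $i$, and the ratio of the right side to the left is $e^{(d-1)\Def(S)}$. Here we can also find the leading constant.

\begin{theorem}\label{thm:LW}
For $d\geq3$ and $\F=\mathcal C_{d-1}$, as $\varepsilon\to0$,
\begin{align*}
\omega(\varepsilon)=\sqrt{8\left\lfloor\frac{(d-1)^2}{4}\right\rfloor\varepsilon}+O_d(\varepsilon).
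\end{align*}
\end{theorem}

The lower bound comes from two slices with asymptotically equal sizes and slightly different shapes. Both bounds are proved in Appendix~\ref{app:LW}.

\section{Arithmetic Obstructions in Dimensions Four and Five}
In this section $13$ stands for $\{1,3\}$, and so on. In both examples $\F$ contains $\{1,i\}$ for every $i\geq3$, so it is separating.

\begin{example}[Logarithmic stability]\label{ex:log}
Let $d=4$, $\F=\{13,14,23,24\}$, and $\gamma=1/2$. Then \eqref{eq:strong} reads
\begin{align*}
|S|^2\leq|\pi_{13}S|\,|\pi_{14}S|\,\max_t|\pi_{23}S_t|\,\max_t|\pi_{24}S_t|.
\end{align*}
Here $J=\{2,3,4\}$ and $W$ is spanned by $(1,-1,-1)$, so $W$ is regular. Distinct points in a coset of $W$ have disjoint zero sets, and a sum of primitive groups supported on disjoint sets is primitive. Hence $W$ is saturated, and $\omega(\varepsilon)\asymp1/\log(1/\varepsilon)$.

To see where the logarithm comes from, use slices with side vectors $(\lceil N/p\rceil,p,p)$ for the primes $p\in(y,2y]$. The deficit is $O(y/N)$. To make this set extremal without changing the short sides, one needs an integer near $N$ that is divisible by all these primes. No such integer exists when $N\approx e^{y/4}$ and $y$ is large.
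\end{example}

\begin{example}[Failure of stability]\label{ex:unstable}
Let $d=5$, $\gamma=1/3$, and $\F=\{13,14,15,234,235,245\}$. Then \eqref{eq:strong} reads
\begin{align*}
|S|^3\leq\prod_{i=3}^5|\pi_{1i}S|\prod_{3\leq i<j\leq5}\max_t|\pi_{2ij}S_t|.
\end{align*}
The space $W$ is spanned by $(2,-1,-1,-1)$ and is not regular. Hence there are sets of arbitrarily small deficit with $|S\triangle T|\geq|S|/16$ for every extremal $T$. They have slices with side vectors $(1,p,p,p)$ and $(2,q,q,q)$, where $p/q\to\sqrt2$. A nearby extremal set would give positive integers with $p'^2=2q'^2$.
\end{example}

\begin{remark}
Saturation cannot be omitted from Theorem~\ref{thm:main}. Subdivide each edge of $K_4$ once, and replace each of the $12$ resulting edges by two opposite arcs. Label the arcs by $[2:25]$. Let $\F$ consist of the directed cycles, including those of length two, and their complements in $[1:25]$, all with equal weight. For distinct arcs $j,i$, some directed cycle contains $j$ but not $i$, so $\F$ is separating. The space $W$ consists of the vectors $\phi(\text{head})-\phi(\text{tail})$, where $\phi$ is a function on the vertices. Its elementary vectors are multiples of signed cuts, so it is regular.

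For each of the three Hamiltonian cycles of $K_4$, let $\phi$ be the indicator of the two midpoints off the cycle. Add $2$ to the resulting vector on every arc that leaves a midpoint. This gives three nonnegative vectors $x^{(s)}$ in one coset of $W$. The group $\Lambda_{Z(x^{(s)})}$ is generated by the signed indicator $c_s$ of the $s$th subdivided cycle. The $c_s$ are linearly independent, and $(c_1+c_2+c_3)/2$ is integral because each edge of $K_4$ lies on two of the cycles. Thus $W$ is not saturated.
\end{remark}

Our classification concerns finite sets and separating families. For other families, an extremal set can have further levels of dependence inside each slice. We do not know whether these produce additional orders of stability.

\appendices

\section{Proof of Theorem~\ref{thm:eq}}\label{app:eq}
Given $S$, probabilities and expectations over $t$ refer to the distribution $|S_t|/|S|$. Since $\gamma$ is a fractional partition, $\sum_{A\in\F_1}\gamma(A)=1$ and, for every $w\in\R^J$,
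\begin{align}\label{eq:balance}
\sum_{A\in\F_0}\gamma(A)w(A)=\sum_{A\in\F_1}\gamma(A)w(A^*).
\end{align}
Indeed, the coefficient of $w_i$ on either side is $1-\sum_{A\in\F_1:i\in A}\gamma(A)$.

\begin{lemma}\label{lem:formula}
Suppose that each slice $S_t$ is a box, with side vector $\ell(t)$. Let $b\in\R^J$ and $v_t=\log\ell(t)-b$. Then
\begin{align*}
\Def(S)={}&\sum_{A\in\F_0}\gamma(A)\max_tv_t(A)\\
&+\sum_{A\in\F_1}\gamma(A)\log\E e^{-v_t(A^*)}.
\end{align*}
In particular, $\Def(S)\leq C\max_t\|v_t\|_W$.
\end{lemma}
\begin{proof}
We have $N_A(S)=\max_t\ell(t)^A$ for $A\in\F_0$, and $N_A(S)=|S|\,\E[1/\ell(t)^{A^*}]$ for $A\in\F_1$. This proves the formula for $b=0$. By \eqref{eq:balance}, its right side does not depend on $b$.
\end{proof}

A statement like the next lemma is contained in the proof of \cite[Theorem~1]{EFKY16}, from which we take the use of the ``hole-weight'' $h$. We include a short proof.

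\begin{lemma}\label{lem:box}
Let $m\geq2$, let $Y$ be uniform on a finite set $R\subseteq\R^m$, and let $\tau=\sum_iH(Y_i)-H(Y)$. Some box $B$ satisfies $|R\triangle B|\leq12m\tau|R|$.
\end{lemma}
\begin{proof}
Fix $i$, and write points as $(x,z)$, where $x$ is coordinate $i$. Let $(x,z)$ and $(x',z')$ be independent uniform points of $R$, and let $h=\Prob((x,z')\notin R)$. Jensen's inequality gives
\begin{align*}
\tau\geq I(Y_i;Y_{[1:m]\setminus\{i\}})\geq-\log(1-h)\geq h.
\end{align*}
Consider the random product set
\begin{align*}
R'=\{u:(u,z)\in R\}\times\{v:(x,v)\in R\}.
\end{align*}
A union bound gives $\E|R\setminus R'|\leq2h|R|$. Also, $|R|\,\E|R'\setminus R|$ is at most the number of pairs $(u,z),(x,v)\in R$ with $(u,v)\notin R$, which is $h|R|^2$. Hence some nonempty product $B_i\times V_i$ differs from $R$ in at most $3\tau|R|$ points.

Let $P_i$ be the operator that averages a function over the values of coordinate $i$ in $B_i$, and returns zero at points whose $i$th coordinate is outside $B_i$. It is a contraction for $\|\cdot\|_1$ and fixes $\one_{B_i\times V_i}$. Thus $\|\one_R-P_i\one_R\|_1\leq6\tau|R|$.

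Put $B=\prod_iB_i$ and $\theta=|R\cap B|/|B|$. Then $P_1\cdots P_m\one_R=\theta\one_B$, and telescoping gives
\begin{align*}
|R\setminus B|+(1-\theta)|R\cap B|+\theta|B\setminus R|\leq6m\tau|R|.
\end{align*}
If $\theta\geq1/2$, the box $B$ works. Otherwise $12m\tau\geq1$, and a single point of $R$ works.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $\F$ be separating and $\Def(S)\leq\varepsilon$, where $\varepsilon\geq0$ is sufficiently small. There are boxes $B_t$ with side vectors $\ell(t)$, one for each slice, and an index $t_0$, such that $\eta_t=|S_t\triangle B_t|/|S_t|$ and $v_t=\log\ell(t)-\log\ell(t_0)$ satisfy
\begin{align*}
\E\bigl[\eta_t+\min\{1,\|v_t\|_U\}+\min\{1,\|v_t\|_W^2\}\bigr]\leq C\varepsilon.
\end{align*}
\end{lemma}
\begin{proof}
Let $X$ be uniform on $S$, so that $\Gap\leq\varepsilon$. By the chain rule, as in the gap decomposition of~\cite{JKCP26}, $\Gap$ is the sum over $A\in\F$ and $i\in A$ of the nonnegative terms
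\begin{align*}
\gamma(A)\bigl[H(X_i\mid X_{A\cap[1:i-1]},X_{<A})-H(X_i\mid X_{[1:i-1]})\bigr].
\end{align*}
We adapt the argument of \cite[Lemma~9]{EFKY16}. Fix $j\geq2$. For each $i>j$, choose $A$ as in Definition~\ref{def:sep}. The first entropy above is not conditioned on $X_j$, so the bracket is at least $I(X_i;X_j\mid X_{[1:i-1]\setminus\{j\}})$. Summing over $i>j$ gives $I(X_j;X_{[j+1:d]}\mid X_{[1:j-1]})\leq C\varepsilon$. Therefore
\begin{align*}
&\sum_{i=2}^dH(X_i\mid X_1)-H(X_{[2:d]}\mid X_1)\\
&\qquad=\sum_{2\leq j<i\leq d}I(X_i;X_j\mid X_{[1:j-1]})\leq C\varepsilon.
\end{align*}
Applying Lemma~\ref{lem:box} to each slice gives boxes with $\E\eta_t\leq C\varepsilon$.

Let $G=\{t:\eta_t\leq1/2\}$, so $\Prob(G)\geq1-C\varepsilon$, and write $\E_G$ for expectation given $G$. For $t\in G$, put $\theta_t=(1-\eta_t)/(1+\eta_t)$. Then $|\log\theta_t|\leq C\eta_t$ and
\begin{align}\label{eq:dense}
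|S_t\cap B_t|\geq\theta_t\max\{|S_t|,|B_t|\}.
\end{align}
Define
\begin{align*}
Y_A(t)=\begin{cases}
\theta_t\,\ell(t)^A/N_A(S),&A\in\F_0,\\
\theta_t\,\Prob(G)|S|/(N_A(S)\ell(t)^{A^*}),&A\in\F_1.
\end{cases}
\end{align*}
If $A\in\F_0$, then by \eqref{eq:dense} some fiber of $B_t$ in the directions of $A$ contains at least $\theta_t\ell(t)^A$ points of $S_t$. Hence $Y_A\leq1$. If $A\in\F_1$, then by \eqref{eq:dense} the slice at $t$ contributes at least $\theta_t|S_t|/\ell(t)^{A^*}$ points to $\pi_AS$. Hence $\E_GY_A\leq1$. In both cases $\E_G[-\log Y_A]\geq0$. On the other hand, \eqref{eq:balance} gives
\begin{align*}
-\sum_{A\in\F}\gamma(A)\log Y_A(t)={}&\Def(S)-\log\Prob(G)\\
&-\sum_{A\in\F}\gamma(A)\log\theta_t.
\end{align*}
It follows that $\E_G[-\log Y_A]\leq C\varepsilon$ for each $A$. For $A\in\F_0$, this says $\E_G|\log Y_A|\leq C\varepsilon$. For $A\in\F_1$, it implies
\begin{align*}
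\E_G\min\{1,\log^2Y_A\}\leq e\,\E_G[Y_A-1-\log Y_A]\leq C\varepsilon.
\end{align*}

By the definition of $Y_A$, there is a number $b_A$ with $|\log\ell(t)^{A^*}-b_A|=|\log(Y_A(t)/\theta_t)|$ on $G$. For all $t$, set
\begin{align*}
\psi_A(t)&=\min\{1,|\log\ell(t)^{A^*}-b_A|\},\\
\Psi(t)&=\sum_{A\in\F_0}\psi_A(t)+\sum_{A\in\F_1}\psi_A(t)^2.
\end{align*}
We have shown that $\E\Psi\leq C\varepsilon$. Choose $t_0$ with $\Psi(t_0)\leq C\varepsilon$. The seminorms $\sum_{A\in\F_0}|w(A)|$ and $\sum_{A\in\F}|w(A^*)|$ are equivalent to $\|w\|_U$ and $\|w\|_W$, respectively. So both minima in the statement are at most $C(\Psi(t)+\Psi(t_0))$.
\end{proof}

For separating $\F$, Lemma~\ref{lem:reduce} with $\varepsilon=0$ shows that the conditions of Theorem~\ref{thm:eq} are necessary, and Lemma~\ref{lem:formula} shows that they are sufficient.

Suppose instead that Definition~\ref{def:sep} fails for a pair $j<i$. Let $S=\{0,\one_{\{i,j\}}\}$. If $j\in A$, then $N_A(S)=2$. If $j\notin A$, then either $i\notin A$ or $j<\min A$, so $N_A(S)=1$. Hence $S$ is extremal, but its only slice is not a box.

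\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Upper Bounds}
A box $B$ with side vector $\ell$ can be \emph{resized} to a box $B'$ with any side vector $\ell'$, by only adding or only deleting elements in each side. With $u=\log\ell'-\log\ell$ in a bounded range,
\begin{align}\label{eq:resize}
\frac{|B\triangle B'|}{|B|}&=1+e^{\sum_iu_i}-2e^{\sum_i\min\{u_i,0\}}\nonumber\\
&=\|u\|_1+O(\|u\|^2).
\end{align}
Let $\Def(S)\leq\varepsilon$ and apply Lemma~\ref{lem:reduce}. Delete the slices with $\eta_t>1/2$, and replace every other $S_t$ by $B_t$. This changes at most $C\varepsilon|S|$ points.

In Parts 1 and 2, also delete the slices with $\|v_t\|>1$, and resize the others to $\ell(t_0)$. The result is extremal by Theorem~\ref{thm:eq}. The additional cost is at most $C|S|\,\E\min\{1,\|v_t\|\}$. This is at most $C\varepsilon|S|$ if $U=\{0\}$. By the Cauchy--Schwarz inequality, it is at most $C\sqrt\varepsilon|S|$ if $W=\{0\}$.

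In Part 3, delete the slices with $\|v_t\|_W>\varepsilon^{1/4}$. By Markov's inequality, this costs at most $C\sqrt\varepsilon|S|$. Put $y=\lfloor\log(1/\varepsilon)/(5K)\rfloor$. For small $\varepsilon$ we have $2\varepsilon^{1/4}\leq e^{-Ky}$, so Theorem~\ref{thm:round} applies to the remaining side vectors. Resizing the boxes accordingly costs at most $C|S|/y$ and yields an extremal set.

\subsection{Lower Bounds}
Given $\ell^{(1)},\ldots,\ell^{(r)}\in\N^J$, we form their \emph{balanced set} $S$ as follows. A slice of type $s$ is a box with side vector $\ell^{(s)}$ and with one element in any side outside $J$. The number of slices of type $s$ is inversely proportional to their size, so that each type holds exactly $|S|/r$ points.

\begin{lemma}\label{lem:balanced}
Let $S$ be this balanced set, let $0<\rho\leq1/2$ and $k>0$, and suppose $\delta(S)<k\rho/r$. Then, with fewer than $k$ exceptions, each $s$ has a vector $\lambda^{(s)}\in\N^J$ with
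\begin{align*}
|\lambda^{(s)}_i-\ell^{(s)}_i|\leq2\rho\,\ell^{(s)}_i\quad(i\in J),
\end{align*}
and the vectors $\log\lambda^{(s)}$ lie in one coset of $W$.
\end{lemma}
\begin{proof}
Take an extremal $T$ with $|S\triangle T|<k\rho|S|/r$. With fewer than $k$ exceptions, each type has a slice $B=S_t$ such that $B'=T_t$ satisfies $|B\triangle B'|\leq\rho|B|$. By Theorem~\ref{thm:eq}, $B'$ is a box; let $\lambda^{(s)}$ be its side vector. Since $|B\cap B'|\geq(1-\rho)|B|$, we have $|B'_i|\geq(1-\rho)|B_i|$ and
\begin{align*}
\frac{|B'_i\setminus B_i|}{|B_i|}\leq\frac{|B'\setminus B|}{|B\cap B'|}\leq2\rho.
\end{align*}
The coset condition follows from Theorem~\ref{thm:eq}.
\end{proof}

\emph{Part 1).} The set $\{0\}\times[1:L]^2\times\{0\}^{d-3}$, $L\geq2$, is extremal. Delete one point to obtain $S$. No $N_A$ increases, so $\Def(S)\leq1/(L^2-1)$. The slice of $S$ is not a box, so $\delta(S)\geq1/(L^2-1)$. As $\omega$ is nondecreasing, $\omega(\varepsilon)\geq\varepsilon/C$.

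\emph{Part 2).} Take $w\in U$ with $\|w\|=1$, and $0<a\leq1$. Let $S$ be the balanced set of the two vectors $\lceil Le^{\pm aw}\rceil$. By Lemma~\ref{lem:formula}, as $L\to\infty$,
\begin{align*}
\Def(S)\to\sum_{A\in\F_1}\gamma(A)\log\cosh(aw(A^*))\leq Ca^2.
\end{align*}
Suppose $\delta(S)<a/16$, and apply Lemma~\ref{lem:balanced} with $k=1$ and $\rho=a/8$. Since $W=\{0\}$, we get $\lambda^{(1)}=\lambda^{(2)}$. A coordinate with $|w_i|=1$ then gives $\tanh a\leq a/4+o(1)$, which is false for large $L$. Hence $\omega(Ca^2)\geq a/16$.

\emph{Part 3).} Take an elementary $w\in W\cap\{0,\pm1\}^J$. Every index of $J$ lies in some $A^*$, and $w(A^*)=0$, so $w$ has entries of both signs. Let $y$ be large and $N=\lceil e^{y/4}\rceil$. For each of the $r$ primes $p\in(y,2y]$, define
\begin{align*}
\ell^{(p)}_i=\begin{cases}p,&w_i=1,\\1,&w_i=0,\\\lceil N/p\rceil,&w_i=-1.\end{cases}
\end{align*}
Then $\log\ell^{(p)}=b+(\log p)w+O(y/N)$, where $b$ does not depend on $p$. By Lemma~\ref{lem:formula}, the balanced set $S$ has $\Def(S)\leq Cy/N\leq e^{-y/5}$.

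Suppose $\delta(S)<1/(16y)$. Lemma~\ref{lem:balanced}, with $k=r/2$ and $\rho=1/(8y)$, gives vectors $\lambda^{(p)}$ for more than half of the primes. By integrality, $\lambda^{(p)}_i=\ell^{(p)}_i$ whenever $w_i\geq0$. For two such primes $p,q$, the vector $\log\lambda^{(p)}-\log\lambda^{(q)}$ lies in $W$ and is supported in $\supp w$. It therefore equals $\log(p/q)\,w$.

Fix $j$ with $w_j=-1$. We have shown that $N'=p\lambda^{(p)}_j$ is the same integer for all these primes, and $N'\leq4N$. Each of them divides $N'$, so the prime number theorem~\cite{HW} gives
\begin{align*}
4N\geq y^{r/2}=e^{(1/2+o(1))y},
\end{align*}
a contradiction. Hence $\omega(e^{-y/5})\geq1/(16y)$ for large $y$.

\emph{Part 4), $W$ not regular.} There is an elementary $w\in W$ and indices $i,j$ with $w_i=1$ and $0<|w_j|<1$. The vector $w$ is rational, so $2^{w_j}$ is irrational. Let $x$ be the indicator of $\supp w\setminus\{i\}$. For $L\in\N$, let $S$ be the balanced set of
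\begin{align*}
\ell^{(1)}=2^{Lx},\qquad\ell^{(2)}=\lceil2^{Lx+w}\rceil.
\end{align*}
By Lemma~\ref{lem:formula}, $\Def(S)\to0$ as $L\to\infty$.

Suppose $\delta(S)<1/16$, and apply Lemma~\ref{lem:balanced} with $k=1$ and $\rho=1/8$. The entries of $\ell^{(s)}$ on $Z(x)$ are $1$ or $2$, so $\lambda^{(s)}=\ell^{(s)}$ there. Thus $\log\lambda^{(2)}-\log\lambda^{(1)}$ is a vector of $W$ supported in $\supp w$, with $i$th entry $\log2$. It equals $(\log2)w$, so $\lambda^{(2)}_j/\lambda^{(1)}_j=2^{w_j}$. This is impossible.

\emph{Part 4), $W$ not saturated.} Here we use the fact, familiar from the theory of binomial ideals~\cite{ES96}, that extending a character from a nonprimitive lattice requires taking roots. Let $x^{(1)},\ldots,x^{(r)}$ violate Definition~\ref{def:reg}. Put $Z_s=Z(x^{(s)})$ and $\Gamma=\sum_s\Lambda_{Z_s}$. By the Smith normal form, there are $c\in\Z^J$, $n\in\N$, and $z\in\mathbb Q^J$ with
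\begin{align*}
nc\in\Gamma,\qquad\langle\Gamma,z\rangle\subseteq\Z,\qquad\langle c,z\rangle\notin\Z.
\end{align*}
Since $\Lambda_{Z_s}$ is a direct summand of $\Z^{Z_s}$, some integer vector in $\Z^{Z_s}$ has the same inner products with $\Lambda_{Z_s}$ as $z$ does. It differs from the restriction of $z$ by an element of $W_{Z_s}$. Hence there is $z^{(s)}\in z+W$ that is integral on $Z_s$. Adding one large integer vector to $z$ and to every $z^{(s)}$, we may assume $z^{(s)}\geq0$.

Let $S$ be the balanced set of $\ell^{(s)}=\lceil2^{z^{(s)}+Lx^{(s)}}\rceil$, $s\in[1:r]$. On $Z_s$ these entries need no rounding and do not depend on $L$. Elsewhere they tend to infinity with $L$. So $\Def(S)\to0$ by Lemma~\ref{lem:formula}.

Choose $\rho>0$ with $2\rho\,\ell^{(s)}_i<1$ for all $s$ and all $i\in Z_s$. If $\delta(S)<\rho/r$, Lemma~\ref{lem:balanced} gives vectors $\lambda^{(s)}$ that agree with $\ell^{(s)}$ on $Z_s$. For $f\in\Lambda_{Z_s}$,
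\begin{align*}
(\lambda^{(1)})^f=(\lambda^{(s)})^f=2^{\langle f,z^{(s)}\rangle}=2^{\langle f,z\rangle}.
\end{align*}
The outer terms therefore agree for all $f\in\Gamma$. Taking $f=nc$ shows that the rational number $(\lambda^{(1)})^c$ equals the irrational number $2^{\langle c,z\rangle}$. Hence $\omega(\varepsilon)\geq\rho/r$ for all $\varepsilon>0$.

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}
We use three classical facts.
\begin{itemize}[leftmargin=*]
\item \emph{Hoffman's bound}~\cite{Hoffman52}. If a finite system of linear equations and weak inequalities is feasible, then a point violating each constraint by at most $a$ is within $Ca$ of a solution. Here $C$ depends only on the coefficient matrix.
\item \emph{Gordan's lemma}~\cite[Section~16.4]{Schrijver}. The integer points of a rational polyhedral cone form a finitely generated additive monoid.
\item \emph{Chebyshev's bound}~\cite{HW}: $\operatorname{lcm}(1,\ldots,n)\leq e^{Cn}$.
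\end{itemize}
The proof has a large parameter $M$. Every constant $C$ below depends only on $W$, and not on $M$ or $K$. We choose $M$ in terms of these constants, and then $K$ in terms of $M$. Put $\xi=e^{-Ky}\leq1/y$, and assume that $\mathcal L$ is nonempty.

The \emph{height} of a positive rational is the larger of its numerator and denominator, and $\nu_p$ denotes the $p$-adic valuation. Call a number \emph{simple} if it equals $n2^j$ with $n\in[1:2y]$ and $j\in\Z$. Every positive real is within a factor $e^{1/y}$ of a simple number: scale it into $[y,2y)$ by a power of two and round down. A positive integer is likewise within this factor of a simple integer, since integers below $y$ are already simple.

\emph{Step 1: Separating small and large coordinates.} Let $\mathcal I(s)$ be the collection of sets $I\subseteq J$ for which some $\ell\in\mathcal L$ has $\log\ell_i\leq s$ for all $i\in I$. It increases with $s$. By the pigeonhole principle, there is an $s$ with
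\begin{align*}
y\leq s\leq M^{2^{|J|+1}}y,\qquad\mathcal I(s)=\mathcal I(M^2s)=:\mathcal I.
\end{align*}
For each $I\in\mathcal I$, fix $\lambda^{(I)}\in\mathcal L$ with $\log\lambda^{(I)}\leq s$ on $I$.

Consider the homogeneous system in unknowns $(x^{(I)})_{I\in\mathcal I}$ which says that $x^{(I)}\geq0$, that $x^{(I)}=0$ on $I$, and that all $x^{(I)}$ lie in one coset of $W$. The vectors $\log\lambda^{(I)}$ violate it by at most $Cs$. By Hoffman's bound, it has a solution with $\|x^{(I)}-\log\lambda^{(I)}\|\leq Cs$. Let $a+W$ be the coset of this solution. Every $\ell\in\mathcal L$ then has $\|\log\ell-a\|_W\leq Cs$.

Given $\ell\in\mathcal L$, the set $I=\{i:\log\ell_i\leq Ms\}$ belongs to $\mathcal I$. So the system
\begin{align*}
x\in a+W,\qquad x\geq0,\qquad x=0\text{ on }I
\end{align*}
is feasible. By Hoffman's bound, it has a solution $x(\ell)$ within $CMs$ of $\log\ell$. Take $M\geq C$, and put $I(\ell)=Z(x(\ell))$. Then
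\begin{align}\label{eq:scales}
\log\ell_i&\leq M^2s\quad\text{for }i\in I(\ell),\nonumber\\
\log\ell_i&>Ms\quad\ \text{for }i\notin I(\ell).
\end{align}
In particular, $\mathcal Z=\{I(\ell):\ell\in\mathcal L\}$ is contained in $\mathcal I$.

Since $W$ is saturated, $\Gamma=\sum_{I\in\mathcal Z}\Lambda_I$ is primitive. Moreover, there are nonnegative \emph{integer} vectors $h^{(I)}$, $I\in\mathcal Z$, lying in one coset of $W$, with $Z(h^{(I)})=I$. Indeed, these requirements form a homogeneous rational system of equations and strict inequalities, and the $x(\ell)$ provide a real solution. There are finitely many possibilities for $\mathcal Z$, so we may take $\|h^{(I)}\|\leq C$.

\emph{Step 2: A rational base point.} Choose a basis $c_1,\ldots,c_{|J|}$ of $\Z^J$ whose first $r$ elements are a basis of $\Gamma$. For $k\leq r$, write $c_k=\sum_{I\in\mathcal Z}c_{k,I}$ with $c_{k,I}\in\Lambda_I$. These choices depend only on $\mathcal Z$, so all their entries are at most $C$ in absolute value. Fix $\ell^\circ\in\mathcal L$. For $k\leq r$, put
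\begin{align*}
\beta_k=\prod_{I\in\mathcal Z}(\lambda^{(I)})^{c_{k,I}}.
\end{align*}
This number has height at most $e^{Cs}$. Since $c_{k,I}\perp W$, it is within a factor $e^{C\xi}$ of $(\ell^\circ)^{c_k}$. For $k>r$, let $\beta_k$ be a simple number within a factor $e^{1/y}$ of $(\ell^\circ)^{c_k}$.

As the $c_k$ are a basis of $\Z^J$, there is a positive rational vector $g$ with $g^{c_k}=\beta_k$ for all $k$. It satisfies $\|\log g-\log\ell^\circ\|\leq C/y$. We claim that
\begin{align}\label{eq:exact}
g^c=\ell^c\qquad\text{for all }\ell\in\mathcal L,\ c\in\Lambda_{I(\ell)}.
\end{align}
It suffices to take $c$ in a fixed basis of $\Lambda_{I(\ell)}$. Such a $c$ is an integer combination of $c_1,\ldots,c_r$ with bounded coefficients. Hence $|\log(g^c/\ell^c)|\leq C\xi$. By \eqref{eq:scales}, the height of $g^c/\ell^c$ is at most $e^{CM^2s}$. A positive rational $q\neq1$ of height $n$ has $|\log q|\geq1/n$. So \eqref{eq:exact} holds once $K$ is large enough in terms of $M$.

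Let $Q$ be the product of $\operatorname{lcm}(1,\ldots,2y)$ and the odd parts of the numerators and denominators of all $g_i$. Each $g_i$ is a product of bounded powers of the $\beta_k$, so $Q\leq e^{Cs}$. Call a positive rational $q$ \emph{tame} if $|\nu_p(q)|\leq C\nu_p(Q)$ for every odd prime $p$. Simple numbers and the $g_i$ are tame. So are products and quotients of boundedly many tame numbers, with a larger $C$.

\emph{Step 3: A tame approximation.} Fix $\ell\in\mathcal L$ and write $I=I(\ell)$. We construct a vector $q$ with tame entries such that
\begin{align}\label{eq:q}
&q_I\in\N^I,\qquad\log q\in\log g+W,\nonumber\\
&\|\log q-\log\ell\|\leq C/y.
\end{align}
By \eqref{eq:exact}, the vector $\log\ell_I-\log g_I$ lies in $W_I$, and so does $\nu_p(\ell_I)-\nu_p(g_I)$ for every prime $p$. By Gordan's lemma, fix a finite generating set of the monoid
\begin{align*}
\{(u,\alpha,\alpha')\in(\Z_{\geq0}^I)^3:u-\alpha+\alpha'\in W_I\}.
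\end{align*}
For each $p$, write $(\nu_p(\ell_I),\nu_p(g_I)^+,\nu_p(g_I)^-)$ as a sum of generators, where the superscripts denote positive and negative parts. Generators with $(\alpha,\alpha')\neq0$ occur at most $\|\nu_p(g_I)\|_1$ times in total. The others have the form $(u,0,0)$ with $u\in W_I$. Multiplying over all primes gives
\begin{align*}
\ell_I=f\cdot\prod_ut_u^{\,u}.
\end{align*}
Here $f\in\N^I$ has tame entries, each $t_u$ is a positive integer, and $u$ runs over a fixed finite subset of $W_I\cap\Z_{\geq0}^I$. Replace each $t_u$ by a simple integer within a factor $e^{1/y}$ of it. The result is a tame vector $q_I\in\N^I$ with $\log q_I-\log g_I\in W_I$ and $\|\log q_I-\log\ell_I\|\leq C/y$.

To extend $q_I$, regard the coordinates as linear functionals on $W$. Choose a maximal independent set among those in $I$, and extend it to a basis $D\subseteq J$. Let $(w^{(j)})_{j\in D}$ be the dual basis of $W$. Any vector of $W$ supported in $\supp w^{(j)}$ vanishes on $D\setminus\{j\}$, so $w^{(j)}$ is elementary. It has an entry equal to $1$, and hence $w^{(j)}\in\{0,\pm1\}^J$ by regularity.

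For $j\in D\setminus I$, let $q_j$ be a simple number within a factor $e^{1/y}$ of $\ell_j$. The vector
\begin{align*}
g\cdot\prod_{j\in D}(q_j/g_j)^{w^{(j)}}
\end{align*}
is tame, has entry $q_j$ at each $j\in D$, and has its logarithm in $\log g+W$. It agrees with $q_I$ on $I$, because a vector of $W_I$ is determined by its entries in $D\cap I$. Call it $q$. Finally, $\log q-\log\ell$ is within $C/y$ of $W$, and its entries in $D$ are at most $C/y$ in absolute value. So its norm is at most $C/y$, which proves \eqref{eq:q}.

\emph{Step 4: Clearing denominators.} Let $C_1\leq C$ be a positive integer such that $|\nu_p(q_i)|\leq C_1\nu_p(Q)$ for all odd $p$ and all vectors $q$ from Step~3. Choose a power of two $P\in[yQ^{C_1},2yQ^{C_1})$, and let $R$ be the least multiple of $Q^{C_1}$ with $R\geq P$. Then $1\leq R/P\leq1+1/y$ and $R\leq e^{Cs}$. Neither number depends on $\ell$. Define
\begin{align*}
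\ell'=q\cdot(R/P)^{h^{(I(\ell))}}.
\end{align*}
The vectors $h^{(I)}$ lie in one coset of $W$, so by \eqref{eq:q} the vectors $\log\ell'$ do too. Also $\|\log\ell'-\log\ell\|\leq C/y$, and we may take $K\geq C$.

It remains to check integrality. If $i\in I(\ell)$, then $\ell'_i=q_i\in\N$. Otherwise the exponent of $R$ in $\ell'_i$ is at least one, so $\nu_p(\ell'_i)\geq0$ for all odd $p$. Thus $\ell'_i=n2^j$ with $j\in\Z$ and an odd integer
\begin{align*}
n\leq Q^{C_1}R^C\leq e^{Cs}.
\end{align*}
On the other hand, \eqref{eq:scales} gives $\ell'_i\geq e^{Ms-C}$. These constants do not depend on $M$, so a sufficiently large $M$ forces $j\geq0$. Hence $\ell'\in\N^J$.

\section{Proof of Theorem~\ref{thm:LW}}\label{app:LW}
Put $m=d-1$ and $\kappa=2\sqrt{\lfloor m^2/4\rfloor/m}$. We must show that $\omega(\varepsilon)=\kappa\sqrt{2m\varepsilon}+O(\varepsilon)$.

A sign vector with $k$ positive entries projects onto the hyperplane $w(J)=0$ with Euclidean length $2\sqrt{k(m-k)/m}$. Hence $\kappa$ is the maximum of $\|w\|_1/\|w\|_2$ on that hyperplane. Subtracting the mean from an arbitrary $w\in\R^J$ gives
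\begin{align}\label{eq:kappa}
\|w\|_1\leq\kappa\|w\|_2+|w(J)|.
\end{align}

\emph{Lower bound.} Choose $w$ with $w(J)=0$, $\|w\|_2=1$, and $\|w\|_1=\kappa$. Put $a=\sqrt{2m\varepsilon}$. Let $S$ have two slices $B^\pm=\prod_i[1:\lceil Le^{\pm aw_i}\rceil]$. Each has $(1+o(1))L^m$ points as $L\to\infty$. By Lemma~\ref{lem:formula},
\begin{align*}
\Def(S)\to\frac1m\sum_i\log\cosh(aw_i)<\frac{a^2}{2m}=\varepsilon.
\end{align*}
Let $T$ be extremal. If $T$ has no slice at one of these two positions, then $|S\triangle T|\geq(1/2-o(1))|S|$. Otherwise its two slices there are boxes with a common side vector $\lambda$. Replacing both by $\prod_i[1:\lambda_i]$ does not increase their distances from $B^\pm$. The triangle inequality then gives
\begin{align*}
|S\triangle T|\geq|B^+\triangle B^-|=(1-e^{-a\kappa}+o(1))|S|.
\end{align*}
Thus $\omega(\varepsilon)\geq\min\{1/2,1-e^{-a\kappa}\}=\kappa\sqrt{2m\varepsilon}-O(\varepsilon)$.

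\emph{Upper bound.} Let $\Def(S)\leq\varepsilon$. For $i\in J$, define
\begin{align*}
r_i(t)&=|S_t|/|\pi_{-i}S_t|,&b_i&=-\log\E[1/r_i],\\
z_i(t)&=\log r_i(t)-b_i,&\varphi(z)&=e^{-z}-1+z.
\end{align*}
Since $\E e^{-z_i}=1$, we have $\E z_i=\E\varphi(z_i)$. Also put
\begin{align*}
\alpha_t=\log\frac{|S_t|}{\prod_ir_i(t)},\qquad\mu_t=\log\frac{\max_{t'}|S_{t'}|}{|S_t|}.
\end{align*}
Both are nonnegative, the first by the Loomis--Whitney inequality for $S_t$. From $|\pi_{-i}S|=|S|e^{-b_i}$ we obtain, for every $t$,
\begin{align*}
\sum_iz_i(t)+\alpha_t+\mu_t=m\Def(S).
\end{align*}
Consequently,
\begin{align}\label{eq:budget}
\sum_i\E\varphi(z_i)+\E\alpha_t+\E\mu_t&\leq m\varepsilon,\nonumber\\
\E\Bigl|\sum_iz_i\Bigr|&\leq2m\varepsilon.
\end{align}

Take the boxes $B_t$ of Lemma~\ref{lem:reduce}. Let $G$ be the set of $t$ with $\eta_t\leq1/2$, $\alpha_t\leq1$, and $\|z(t)\|\leq1$. Then $\Prob(G)\geq1-C\varepsilon$ and $\E[\one_G\|z\|^2]\leq C\varepsilon$. For $t\in G$, projecting $S_t\cap B_t$ gives $r_i(t)\leq\ell_i(t)/(1-\eta_t)$. Moreover,
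\begin{align*}
\sum_i\log\frac{\ell_i(t)}{r_i(t)}=\log\frac{|B_t|}{|S_t|}+\alpha_t\leq\eta_t+\alpha_t.
\end{align*}
Hence $u(t)=\log\ell(t)-b$ satisfies $\|u-z\|\leq C(\eta_t+\alpha_t)$ on $G$. In particular, $u$ is bounded on $G$ and $\E[\one_G\|u\|^2]\leq C\varepsilon$.

Put $\tilde z_i=\operatorname{sign}(z_i)\sqrt{2\varphi(z_i)}$. On $G$ we have $\|\tilde z-z\|\leq C\|z\|^2$, and \eqref{eq:budget} gives $\E\|\tilde z\|_2^2\leq2m\varepsilon$. Apply \eqref{eq:kappa} to $\tilde z$, and then use the Cauchy--Schwarz inequality and \eqref{eq:budget}. This yields
\begin{align}\label{eq:l1}
\E[\one_G\|u\|_1]\leq\kappa\sqrt{2m\varepsilon}+C\varepsilon.
\end{align}

Let $\lambda_i\in\N$ be a median of $\ell_i(t)$ given $G$, and put $\hat u=\log\lambda-b$. A median minimizes the mean absolute deviation, so \eqref{eq:l1} also holds with $u-\hat u$ in place of $u$. By Markov's inequality, $\|\hat u\|^2\leq C\varepsilon$, so $\E[\one_G\|u-\hat u\|^2]\leq C\varepsilon$.

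Delete the slices outside $G$, replace the others by $B_t$, and resize these boxes to $\lambda$. The resulting set $T$ is extremal. By \eqref{eq:resize} and $|B_t|\leq(1+\eta_t)|S_t|$,
\begin{align*}
\frac{|S\triangle T|}{|S|}&\leq\E[\one_G\|u-\hat u\|_1]+C\varepsilon\\
&\leq\kappa\sqrt{2m\varepsilon}+C\varepsilon,
\end{align*}
as required.

\end{document}
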